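# An anchored derivative-free method for monotone equations: a smaller worst-case constant, and the sharp one for uniformly smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aji et al. gave a global convergence theorem, without a rate, for a Dai–Yuan-type method for solvable, monotone, $L$-Lipschitz equations with a convex constraint. For unconstrained problems, the best dimension-free residual bound known to us after $N$ evaluations is $4LR/N$, where $R$ bounds the initial distance to the solution set. We propose a derivative-free method that uses $L$ and stores a fixed number of vectors. Under the same three assumptions, it converges to the solution nearest to the starting point. For all $N$ above a dimension-independent threshold, it replaces the constant $4$ by any number larger than $((1+\sqrt5)/2)^{5/2}\approx3.330$. If the Jacobian exists and is uniformly continuous, any number larger than $3\sqrt3/2\approx2.598$ is attained. This matches the lower bound for deterministic methods. With a constraint, these bounds hold for a penalized residual, and the projected output has residual $O(N^{-1/2})$.

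**Keywords:** nonlinear monotone equations; derivative-free method; Halpern iteration; evaluation complexity; Faber polynomials

**Mathematics Subject Classification:** 65H10, 65K05, 47H05, 90C60

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. We study the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Optimality systems of convex programs, saddle point problems and several models of signal recovery have this form. When $n$ is large, one prefers methods that use only values of $F$ and keep few vectors in memory. Their cost is measured by the number $N$ of evaluations of $F$. Throughout, $L$ is a Lipschitz constant of $F$, and $R$ bounds the distance from the starting point to the solution set.

Many such methods combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]. Liu and Feng [2] used a direction of Dai–Yuan (DY) type. Aji, Kumam, Awwal, Yahaya and Sitthithakerngkiet [3] mixed the DY parameter with a modified conjugate descent parameter. Their main result, [3, Theorem 2.8], states that $\liminf_k\|F(x_k)\|=0$ if $F$ is monotone and Lipschitz continuous and (1.1) is solvable. Later work, such as that of Hamiss et al. [4], reaches this conclusion for related methods without Lipschitz continuity.

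The best dimension-free rates come from Halpern's anchoring [5]. For $\Omega=\mathbb R^n$, Diakonikolas [6] obtained the order $LR/N$ up to a logarithm. Yoon and Ryu [7] removed the logarithm and proved that this order is optimal. The fast extragradient method of Lee and Kim [8] has residual at most $2LR/k$ after $k$ iterations of two evaluations each, that is, $4LR/N$. Its dual version [9] has the same bound, and we know of no smaller constant. Anchored methods with one evaluation per iteration are studied in [10], and the recent paper [11] describes the first-order complexity as understood up to constant factors.

From below, Shugart and Altschuler [12] used the Green function of a half-disc to obtain the asymptotic constant $3\sqrt3/2$ on affine problems. Cutting plane methods converge linearly [13], but their rate depends on $n$ and they store matrices.

This paper narrows the gap between $3\sqrt3/2$ and $4$ in general, and closes it for uniformly smooth maps. To include the constraint, we use the penalized map

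$$F_\rho(x)=F(x)+\rho L\,(x-P_\Omega(x)),\qquad 0<\rho\le1, \tag{1.2}$$

which agrees with $F$ on $\Omega$. When (1.1) is solvable, the zeros of $F_\rho$ are exactly its solutions. Put $\varphi=(1+\sqrt5)/2$. Our contributions are the following.

- Under the assumptions of [3], with $L$ known, our method converges to the solution nearest to the starting point.
- For each $\Gamma>\varphi^{5/2}$, suitable parameters (including $\rho$) give $\|F_\rho\|\le\Gamma LR/N$ once $N$ exceeds a threshold depending only on $\Gamma$.
- If $F$ also has a uniformly continuous Jacobian, the same holds for each $\Gamma>3\sqrt3/2$. The threshold then depends also on $L$, $R$ and the modulus of continuity, but not on $n$.
- For $\Omega=\mathbb R^n$, it follows that $3\sqrt3/2$ is the exact asymptotic worst-case constant of deterministic methods on this smooth class.

The method is not the DY iteration of [3], and we claim no rate for that iteration. For maps that are only Lipschitz continuous, we do not determine the exact constant.

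Section 2 presents the algorithm and its analysis. Section 3 gives the lower bound, Section 4 treats a signal recovery model, and Section 5 concludes.

## 2. Algorithm: Motivation and convergence result

We begin with the projection and the standing assumptions.

**Definition 2.1.** *For $x\in\mathbb R^n$, $P_\Omega(x)$ denotes the point of $\Omega$ nearest to $x$.*

The map $I-P_\Omega$ is monotone and nonexpansive, and $\langle x-P_\Omega(x),x-y\rangle\ge\operatorname{dist}(x,\Omega)^2$ for $y\in\Omega$.

- (*Assumption 1*) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- (*Assumption 2*) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
- (*Assumption 3*) The solution set $S$ of (1.1) is nonempty.

These hold throughout the section. The next assumption is used only where it is named.

- (*Assumption 4*) $F$ is differentiable and $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$, where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$.

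For $x^*\in S$ and any $x$,

$$\langle F_\rho(x),x-x^*\rangle\ge\rho L\operatorname{dist}(x,\Omega)^2. \tag{2.1}$$

Hence $S$ is the zero set of the continuous monotone map $F_\rho$, so it is closed and convex. We translate the starting point to $x_0=0$, put $x^*=P_S(0)$, and fix $R\ge\|x^*\|$. The algorithm works with

$$\Phi=\frac{F_\rho}{(1+2\rho)L},$$

which is monotone and Lipschitz continuous with constant $\ell=(1+\rho)/(1+2\rho)<1$.

The motivation is the anchored flow $\dot y=-\Phi(y)-y/t$, whose residual is at most $2R/t$ [14]. Rather than bound the residual of our iterates directly, we show that they stay within $O(R/\sqrt k)$ of an implicit discretization of this flow. A correction of cost $o(k)$ then recovers the bound $2R/t$ asymptotically. What remains is to advance the time $t$ as far as possible per evaluation.

We use two rules for this. Rule I is an anchored form of Popov's step [15] with two step sizes; see [16, 17] for related unanchored schemes. Its parameters are

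$$\beta=\sqrt{\sqrt5-2},\qquad \gamma=(\sqrt5-1)\beta=2\varphi^{-5/2}. \tag{2.2}$$

Rule II builds a direction from finite differences and checks it by the relative error test of Solodov and Svaiter [18].

**Algorithm 2.2.**

***Step 0.*** *Choose $\rho\in(0,1]$ and one of the two rules. For Rule II, choose also $\tau\ge1/2$, $\sigma\in[1/2,1)$ and real numbers $a_0,\dots,a_m$. Set $t_0=0$ and $k=0$.*

***Step 1, Rule I.*** *Set $\tau_k=\gamma$, $v_k=\frac{k}{k+1}x_k$ and $d_k=-\frac{\beta k}{k+1}\Phi(z_{k-1})$, with $d_0=0$.*

***Step 1, Rule II.*** *Set $\tau_k=\tau$ and $v_k=\frac{t_k}{t_k+\tau_k}x_k$. Compute*

$$b_0=\Phi(v_k),\qquad b_{i+1}=\Phi(v_k+b_i)-b_0\quad(0\le i<m),\qquad d_k=-\sum_{i=0}^m a_ib_i. \tag{2.3}$$

*Accept this trial if*

$$\|d_k+\tau_k\Phi(v_k+d_k)\|\le\sigma\|d_k\|. \tag{2.4}$$

*Otherwise set $\tau_k=1/2$, recompute $v_k$, and set $d_k=-\Phi(v_k)/2$.*

***Step 2.*** *Set $z_k=v_k+d_k$, $x_{k+1}=v_k-\tau_k\Phi(z_k)$ and $t_{k+1}=t_k+\tau_k$. Increase $k$ by one.*

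***Step 3.*** *If $k=j^6$ for an integer $j$, put $\lambda=j^4$ and $\Psi(w)=\Phi(w)+(w-x_k)/\lambda$. Starting from $w=x_k$, perform $\lceil16\lambda\ln\lambda\rceil$ extragradient steps*

$$w\leftarrow w-\tfrac14\Psi\big(w-\tfrac14\Psi(w)\big),$$

*and record the result as $w^{(j)}$. The point $x_k$ is not changed.*

***Step 4.*** *Return to Step 1.*

The output $\bar x_N$ after $N$ evaluations is the last recorded point, or $x_0$ if there is none.

**Remark 2.3.** *The algorithm does not use $N$, $R$ or $\omega$, and it stores a fixed number of vectors. Steps 1–2 cost one evaluation under Rule I. Under Rule II they cost $m+2$ evaluations if the trial is accepted, and $m+4$ otherwise. The fallback step always satisfies (2.4), since its left side equals $\frac12\|\Phi(v_k+d_k)-\Phi(v_k)\|\le\frac12\|d_k\|$.*

Below, $c$ and $C$ are positive constants that depend only on the parameters in Step 0. Note that $t_k\ge k/2$ under both rules. With the step sizes produced by the algorithm, define a comparison sequence by

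$$y_0=0,\qquad y_{k+1}+\tau_k\Phi(y_{k+1})=q_ky_k,\qquad q_k=\frac{t_k}{t_{k+1}},\qquad u_k=\Phi(y_k). \tag{2.5}$$

It is well defined because a continuous monotone map on $\mathbb R^n$ is maximal monotone. The first lemma is a discrete form of the standard estimate for the anchored flow.

**Lemma 2.4.** *We have $\|y_k-x^*\|\le R$ and $t_k\|u_k\|\le2R$ for all $k$, and $y_k\to x^*$.*

*Proof.* Resolvents of $\Phi$ are nonexpansive and fix $x^*$, and $q_ky_k$ is a convex combination of $y_k$ and $0$. The first bound follows by induction. By (2.5),

$$t_k(y_{k+1}-y_k)=-\tau_k(y_{k+1}+t_{k+1}u_{k+1}),\qquad t_{k+1}(y_{k+1}-y_k)=-\tau_k(y_k+t_{k+1}u_{k+1}). \tag{2.6}$$

Multiplying $\langle u_{k+1}-u_k,y_{k+1}-y_k\rangle\ge0$ by $t_kt_{k+1}/\tau_k$ therefore gives

$$t_{k+1}\langle u_{k+1},y_{k+1}\rangle+t_{k+1}^2\|u_{k+1}\|^2\le t_k\langle u_k,y_k\rangle+t_kt_{k+1}\langle u_k,u_{k+1}\rangle.$$

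By Young's inequality, $t_k\langle u_k,y_k\rangle+\frac12t_k^2\|u_k\|^2$ is nonincreasing. It vanishes at $k=0$. Thus, for $k\ge1$,

$$\tfrac12t_k\|u_k\|^2\le-\langle u_k,y_k\rangle\le-\langle u_k,x^*\rangle\le R\|u_k\|,$$

which is the second bound.

All cluster points of $\{y_k\}$ now lie in $S$, so $\limsup_k\langle-x^*,y_k-x^*\rangle\le0$. Take the inner product of (2.5) with $y_{k+1}-x^*$. Monotonicity and Young's inequality give

$$t_{k+1}\|y_{k+1}-x^*\|^2\le t_k\|y_k-x^*\|^2+2\tau_k\langle-x^*,y_{k+1}-x^*\rangle.$$

Summing and dividing by $t_{k+1}\to\infty$ proves $y_k\to x^*$. $\square$

**Lemma 2.5.** *Under Rule I, $\|x_k-y_k\|\le CR/\sqrt k$ for $k\ge1$.*

*Proof.* Here $t_k=\gamma k$. Introduce the scaled errors

$$X_k=k(x_k-y_k),\qquad Z_k=(k+1)(z_k-y_{k+1}),\qquad G_k=(k+1)(\Phi(z_k)-u_{k+1}),$$

with $G_{-1}=0$. Put $W_k=X_k-\beta G_{k-1}$ and, for $k\ge1$, $D_k=W_k-W_{k-1}$. The recursions give

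$$X_{k+1}=X_k-\gamma G_k,\qquad D_{k+1}=-\gamma G_k-\beta(G_k-G_{k-1})=-\beta(\sqrt5\,G_k-G_{k-1}), \tag{2.7}$$

and $Z_k-W_k=t_{k+1}u_{k+1}-(\beta/\gamma)t_ku_k$. By Lemma 2.4 and the properties of $\Phi$,

$$\|Z_k-W_k\|\le4R,\qquad\langle G_k,Z_k\rangle\ge0,\qquad\|G_k\|\le\ell\|Z_k\|. \tag{2.8}$$

Set $\kappa=1/\varphi$, $\mu=\kappa(1-\beta^2)$ and $E_k=\|X_k\|^2+\kappa\|D_k\|^2$. For $k\ge1$ we have the identity

$$E_{k+1}-\mu\|G_k\|^2=E_k-\mu\|G_{k-1}\|^2-\kappa\big(\|D_k\|^2-\|G_k-G_{k-1}\|^2\big)-2\gamma\langle G_k,W_k\rangle. \tag{2.9}$$

To check it, insert (2.7) and $X_k=W_k+\beta G_{k-1}$, and subtract the right side from the left. Only multiples of $\|G_{k-1}\|^2$, $2\langle G_k,G_{k-1}\rangle$ and $\|G_k\|^2$ remain, with coefficients

$$\kappa\beta^2+\mu-\kappa,\qquad \kappa-\gamma\beta-\sqrt5\,\kappa\beta^2,\qquad \gamma^2+5\kappa\beta^2-\mu-\kappa.$$

All three vanish, because $\gamma=2\kappa\beta$, $2\kappa=\sqrt5-1$ and $(2+\sqrt5)\beta^2=1$.

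We first bound the left side of (2.9) from below. We have $W_{k-1}+\beta G_{k-1}=X_k-D_k$, and the Cauchy–Schwarz inequality gives $\|X_k-D_k\|\le\sqrt{(1+1/\kappa)E_k}=\varphi\sqrt{E_k}$. By (2.8),

$$\sqrt{\ell^{-2}+\beta^2}\,\|G_{k-1}\|\le\|Z_{k-1}+\beta G_{k-1}\|\le\varphi\sqrt{E_k}+4R.$$

Since $\mu\varphi^2=1+\beta^2<\ell^{-2}+\beta^2$, this yields

$$E_k-\mu\|G_{k-1}\|^2\ge cE_k-CR^2,\qquad \|Z_k\|\le C(\sqrt{E_k}+R). \tag{2.10}$$

Next we bound $G_k-G_{k-1}$. We have

$$G_k-G_{k-1}=k\big[\Phi(z_k)-\Phi(z_{k-1})\big]-k(u_{k+1}-u_k)+\frac{G_k}{k+1},$$

$$Z_k-Z_{k-1}=k(z_k-z_{k-1})-k(y_{k+1}-y_k)+\frac{Z_k}{k+1}.$$

Also, $k\|y_{k+1}-y_k\|\le4R$ by (2.6). Lipschitz continuity, (2.8) and (2.10) give

$$\|G_k-G_{k-1}\|\le\ell\|D_k\|+s_k,\qquad s_k=C\big(R+\sqrt{E_k}/k\big).$$

As $\ell<1$, it follows that

$$\|D_k\|^2-\|G_k-G_{k-1}\|^2\ge c\|D_k\|^2-Cs_k^2.$$

Moreover, (2.8) and then (2.7) give

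$$-\langle G_k,W_k\rangle\le4R\|G_k\|\le CR\big(\|D_{k+1}\|+\|D_k\|+s_k\big).$$

Sum (2.9) over $1\le k\le M$, using these estimates and $E_1\le CR^2$. We obtain

$$cE_{M+1}+c\sum_{k=1}^M\|D_k\|^2\le CR^2+C\sum_{k=1}^M\Big(s_k^2+R\|D_{k+1}\|+R\|D_k\|\Big).$$

By Young's inequality and $\kappa\|D_{M+1}\|^2\le E_{M+1}$, the terms containing $D$ on the right can be absorbed on the left. Hence

$$E_{M+1}\le CMR^2+C\sum_{k=1}^M E_k/k^2.$$

Since $\sum k^{-2}<\infty$, the discrete Gronwall inequality gives $E_{M+1}\le CMR^2$. Finally, $k^2\|x_k-y_k\|^2\le E_k$. $\square$

**Lemma 2.6.** *Under Rule II, $\|x_k-y_k\|\le CR/\sqrt k$ for $k\ge1$.*

*Proof.* By Step 2, monotonicity, (2.4) and (2.5),

$$\begin{aligned}
\|x_{k+1}-y_{k+1}\|^2&=\|v_k-y_{k+1}\|^2-2\tau_k\langle\Phi(z_k),z_k-y_{k+1}\rangle+\|x_{k+1}-z_k\|^2-\|d_k\|^2\\
&\le\|v_k-y_{k+1}\|^2-2\tau_k\langle u_{k+1},v_k+d_k-y_{k+1}\rangle-(1-\sigma^2)\|d_k\|^2\\
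&\le\|v_k-q_ky_k\|^2+\frac{\tau_k^2\|u_{k+1}\|^2}{1-\sigma^2}.
\end{aligned}$$

Since $v_k=q_kx_k$, Lemma 2.4 gives

$$t_{k+1}^2\|x_{k+1}-y_{k+1}\|^2\le t_k^2\|x_k-y_k\|^2+\frac{4\tau^2R^2}{1-\sigma^2}.$$

Summation and $t_k\ge k/2$ complete the proof. $\square$

**Lemma 2.7.** *Under either rule, for $k=j^6$,*

$$\|\Phi(w^{(j)})\|\le\frac{2R}{t_k}+\frac{CR}{j^7},\qquad\|w^{(j)}-y_k\|\le\frac{CR}{j^2}. \tag{2.11}$$

*Proof.* Define $\hat w$ and $\hat y$ by $\hat w+\lambda\Phi(\hat w)=x_k$ and $\hat y+\lambda\Phi(\hat y)=y_k$. Monotonicity at $\hat w,\hat y$ gives $\lambda\|\Phi(\hat w)-\Phi(\hat y)\|\le\|x_k-y_k\|$. Monotonicity at $y_k,\hat y$ gives $\|\Phi(\hat y)\|\le\|u_k\|$. By Lemmas 2.4–2.6,

$$\|\Phi(\hat w)\|\le\frac{2R}{t_k}+\frac{CR}{j^7}. \tag{2.12}$$

The map $\Psi$ is $2$-Lipschitz and $(1/\lambda)$-strongly monotone, with zero $\hat w$. For $w'=w-\Psi(w)/4$ and $w^+=w-\Psi(w')/4$,

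$$\begin{aligned}
\|w^+-\hat w\|^2&=\|w-\hat w\|^2-\tfrac12\langle\Psi(w'),w'-\hat w\rangle+\|w^+-w'\|^2-\|w-w'\|^2\\
&\le\|w-\hat w\|^2-\tfrac1{2\lambda}\|w'-\hat w\|^2-\tfrac34\|w-w'\|^2\\
&\le\big(1-\tfrac1{4\lambda}\big)\|w-\hat w\|^2.
\end{aligned}$$

Thus $\|w^{(j)}-\hat w\|\le\lambda^{-2}\|x_k-\hat w\|=\|\Phi(\hat w)\|/\lambda$. Together with (2.12), this gives the first claim. The second follows from $\|\hat w-x_k\|=\lambda\|\Phi(\hat w)\|\le CR/j^2$ and $\|x_k-y_k\|\le CR/j^3$. $\square$

It remains to choose the coefficients of Rule II. Let

$$H=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge0\},\qquad\gamma_*=\frac4{3\sqrt3}.$$

Let $\mathcal G$ be the Green function of the complement of $H$ with pole at infinity, extended by zero on $H$. This is the function used in [12].

**Lemma 2.8.** *As $z\to0$, $\mathcal G(z)=\gamma_*\max\{-\operatorname{Re}z,0\}+o(|z|)$. Moreover, if $\xi>0$ and $\mathcal G(z)\le\mathcal G(-\xi)$, then $\operatorname{Re}z\ge-\xi$.*

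*Proof.* The map $z\mapsto(i+z)/(i-z)$ sends the exterior of $H$ onto the sector $0<\arg<3\pi/2$, and sends $\infty$ to $-1$. Hence, outside $H$,

$$\mathcal G(z)=\ln\left|\frac{\zeta-e^{-2\pi i/3}}{\zeta-e^{2\pi i/3}}\right|,\qquad\zeta=\Big(\frac{i+z}{i-z}\Big)^{2/3}.$$

In particular,

$$\mathcal G(-\xi)=\ln\frac{\sin(\pi/3+\theta)}{\sin(\pi/3-\theta)},\qquad\theta=\tfrac23\arctan\xi.$$

This is strictly increasing in $\xi$, with derivative $\gamma_*$ at $0$. Near $z=0$, the exterior formula extends harmonically and vanishes on the imaginary axis. This proves the first claim.

The sublevel sets of the exterior Green function of a convex set are convex [19, Chapter 2]. Here they are also symmetric about the real axis. Thus $\mathcal G(\operatorname{Re}z)\le\mathcal G(z)$, which gives the second claim. $\square$

We use the following theorem of Beckermann [20]: *if a compact convex set contains the numerical range of a matrix $J$, then its Faber polynomials satisfy $\|\mathcal F_i(J)\|\le2$.* The $i$-th Faber coefficient of an entire function $f$ on $H$ has modulus at most $e^{-is}\max_{\mathcal G=s}|f|$, for each $s>0$ (here $i$ is an index). Therefore, as in [21], the Faber partial sum $f_m$ of degree $m$ satisfies

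$$\|f(J)-f_m(J)\|\le\frac{2e^{-ms}}{e^s-1}\max_{\mathcal G=s}|f|. \tag{2.13}$$

This applies to every real monotone matrix $J$ with $\|J\|\le1$, since its numerical range lies in $H$.

**Lemma 2.9.** *For each $\gamma_1\in(0,\gamma_*)$ there are parameters $\tau,\sigma,m,a_0,\dots,a_m$ for Rule II with $\tau/(m+2)>\gamma_1$, and numbers $\eta,B>0$, all depending only on $\gamma_1$, with the following property. Let $v$ be the base point of a trial and $g=\Phi(v)$. If some monotone matrix $J$ with $\|J\|\le1$ satisfies*

$$\|\Phi(v+h)-g-Jh\|\le\eta\|h\|\qquad\text{whenever }\|h\|\le B\|g\|, \tag{2.14}$$

*then the trial is accepted.*

*Proof.* We first treat the affine model. For $\tau>0$ and $D=\tau d$, put

$$Q(\tau,D)=\|d+\tau(g+Jd)\|^2-\|d\|^2=\|\tau g+JD\|^2+2\langle D,g\rangle+\frac{2\langle D,JD\rangle}{\tau}.$$

The last term is the perspective of a convex quadratic, so $Q$ is jointly convex.

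Let $T\ge2$, and let $p$ solve $\dot p=-(g+Jp)$ with $p(0)=0$. Set

$$D_T=\int_0^Tp(t)\,dt=-f(J)g,\qquad f(z)=\int_0^T(T-t)e^{-tz}\,dt.$$

For $d=D_T/T$ we have $T(g+Jd)=-p(T)$ and $\int_0^T(p-d)\,dt=0$. Consequently,

$$Q(T,D_T)=\|p(T)-d\|^2-\|p(0)-d\|^2=-2\int_0^T\langle J(p-d),p-d\rangle\,dt\le0.$$

On the other hand,

$$Q(1/2,-g/4)=\tfrac1{16}\|Jg\|^2-\tfrac14\|g\|^2\le-\tfrac3{16}\|g\|^2.$$

Combine these two points with weights $1-1/T$ and $1/T$. For

$$\tau=T-1+\frac1{2T},\qquad D=-\Big(1-\frac1T\Big)f(J)g-\frac{g}{4T},$$

convexity gives $Q(\tau,D)\le-3\|g\|^2/(16T)$. Also $\|D\|\le T^2\|g\|$, because $\|e^{-tJ}\|\le1$.

Now we replace $f$ by a polynomial. Fix $\gamma_2\in(\gamma_1,\gamma_*)$. By Lemma 2.8 there is $\xi>0$ with $s:=\mathcal G(-\xi)>\gamma_2\xi$, and $|f|\le T^2e^{T\xi}$ on the curve $\mathcal G=s$. Take $m=\lceil T/\gamma_2\rceil$. Then (2.13) gives

$$\|f(J)-f_m(J)\|\le\delta_T:=\frac{2T^2}{e^s-1}\,e^{-T(s/\gamma_2-\xi)},$$

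which tends to zero exponentially as $T\to\infty$. By symmetry, $f_m$ has real coefficients. Define

$$\sum_{i=0}^ma_iz^i=\frac1\tau\Big[\Big(1-\frac1T\Big)f_m(z)+\frac1{4T}\Big],\qquad d^\circ=-\sum_{i=0}^ma_iJ^ig.$$

Then $\|\tau d^\circ-D\|\le\delta_T\|g\|$. For large $T$, it follows that $|Q(\tau,\tau d^\circ)-Q(\tau,D)|=O(T^2\delta_T)\|g\|^2$, with an absolute implied constant. We can therefore fix $T$, independently of $n$, $J$ and $g$, so that

$$\frac{\tau}{m+2}>\gamma_1,\qquad Q(\tau,\tau d^\circ)\le-\frac{\|g\|^2}{8T}. \tag{2.15}$$

Finally, we return to $\Phi$. Let $B=\max\{1,\sum_i|a_i|\}$, and let $b_i$ and $d$ be given by (2.3). Then $\|b_i\|\le\|g\|$ and $\|d\|\le B\|g\|$. By (2.14) and induction, $\|b_i-J^ig\|\le i\eta\|g\|$. Hence

$$\|d-d^\circ\|\le mB\eta\|g\|,\qquad\|\Phi(v+d)-g-Jd^\circ\|\le(m+1)B\eta\|g\|.$$

If $\eta$ is small enough in terms of $T$, $m$ and $B$, then (2.15) implies

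$$\|d+\tau\Phi(v+d)\|^2-\|d\|^2\le-\frac{\|g\|^2}{16T}\le-\frac{\|d\|^2}{16TB^2}.$$

This is (2.4) with $\sigma^2=1-1/(16TB^2)$. $\square$

**Theorem 2.10.** *Let Assumptions 1–3 hold, and run Algorithm 2.2.*

*(a) Under either rule and for any parameters allowed in Step 0, both $x_k$ and $\bar x_N$ converge to the solution $x^*$ nearest to $x_0$. In particular, $\|F(P_\Omega(\bar x_N))\|\to0$.*

*(b) For every $\Gamma>\varphi^{5/2}$ there are $\rho$ and $N_0$, depending only on $\Gamma$, such that Rule I gives*

$$\|F_\rho(\bar x_N)\|\le\frac{\Gamma LR}{N}\qquad\text{for all }N\ge N_0. \tag{2.16}$$

*(c) For every $\Gamma>3\sqrt3/2$ there are parameters for Rule II, depending only on $\Gamma$, such that (2.16) holds whenever Assumption 4 is also satisfied. Here $N_0$ depends only on $\Gamma$, $L$, $R$ and $\omega$.*

*In (b) and (c), the feasible point $P_\Omega(\bar x_N)$ satisfies, for $N\ge N_0$,*

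$$\|F(P_\Omega(\bar x_N))\|\le\frac{\Gamma LR}N+2LR\sqrt{\frac{2\Gamma}{\rho N}}. \tag{2.17}$$

*Proof.* Part (a) follows from Lemmas 2.4–2.7.

For (b), choose $\rho$ with $(1+2\rho)\varphi^{5/2}<\Gamma$. Let $\bar x_N=w^{(j)}$. The first $j+1$ executions of the correction in Step 3 cost $O(j^5\ln(j+1))$ evaluations in total. Since $w^{(j+1)}$ has not yet been recorded,

$$N\le(j+1)^6+O(j^5\ln(j+1)).$$

In particular, $j\to\infty$ with $N$. As $t_{j^6}=\gamma j^6$, (2.11) gives

$$N\|\Phi(\bar x_N)\|\le(2/\gamma+o(1))R,$$

where the $o(1)$ term depends only on $\rho$ and $N$. Since $2/\gamma=\varphi^{5/2}$ and $F_\rho=(1+2\rho)L\Phi$, (2.16) follows.

For (c), choose $\gamma_1<\gamma_*$ with $2/\gamma_1<\Gamma$, and take the parameters of Lemma 2.9. Then choose $\rho\le\min\{1,\eta/2\}$ with $2(1+2\rho)/\gamma_1<\Gamma$.

For $k\ge1$, the trial base point $v=t_kx_k/(t_k+\tau)$ satisfies, by Lemmas 2.4 and 2.6,

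$$\|\Phi(v)\|\le\|u_k\|+\|x_k-y_k\|+\frac{\tau\|x_k\|}{t_k}\le\frac{CR}{\sqrt k}.$$

The matrix $J=F'(v)/((1+2\rho)L)$ is monotone and has norm at most $1$. Since $I-P_\Omega$ is nonexpansive,

$$\|\Phi(v+h)-\Phi(v)-Jh\|\le\big(\omega(\|h\|)/L+\rho\big)\|h\|.$$

Choose $k_0\ge1$ with $\omega(BCR/\sqrt{k_0})\le\eta L/2$. Then (2.14) holds, and the trial is accepted, for every $k\ge k_0$. Therefore, if $\bar x_N=w^{(j)}$,

$$t_{j^6}\ge\tau(j^6-k_0),\qquad N\le(m+2)(j+1)^6+2k_0+O(j^5\ln(j+1)).$$

Now (2.11) gives $N\|\Phi(\bar x_N)\|\le(2(m+2)/\tau+o(1))R$. Since $2(m+2)/\tau<2/\gamma_1$, (2.16) follows.

Finally, by Lemma 2.4 and (2.11), we may enlarge $N_0$ so that $\|\bar x_N-x^*\|\le2R$. Then (2.1) gives $\operatorname{dist}(\bar x_N,\Omega)^2\le2\Gamma R^2/(\rho N)$. Inserting this in

$$\|F(P_\Omega(x))\|\le\|F_\rho(x)\|+(1+\rho)L\operatorname{dist}(x,\Omega)$$

proves (2.17). $\square$

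**Remark 2.11.** *Whenever $\bar x_N\in\Omega$, the left side of (2.16) is $\|F(\bar x_N)\|$. This is always the case for $\Omega=\mathbb R^n$, and it is eventually the case if $x^*$ is an interior point of $\Omega$.*

## 3. Lower bound and comparison

In this section $\Omega=\mathbb R^n$. A deterministic method chooses each query point, and its output, as a function of the earlier values of $F$. The next bound is in substance that of Shugart and Altschuler [12]. We include a proof in the form needed here, using the resisting oracle argument of [7, 22].

**Proposition 3.1.** *Let $\Gamma<3\sqrt3/2$. For every sufficiently large $N$ there is a dimension $n$ with the following property. For each deterministic method using $N$ evaluations, some affine, monotone, $L$-Lipschitz map $F$ on $\mathbb R^n$ has a zero within distance $R$ of $x_0$, and has $\|F\|\ge\Gamma LR/N$ at the output.*

*Proof.* We may assume $L=R=1$ and $x_0=0$. Let

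$$\epsilon_N=\min\Big\{\max_{z\in H}|zp(z)|:\ p\text{ a real polynomial},\ \deg p\le N,\ p(0)=1\Big\}>0.$$

For a minimizer $p$, put $q(z)=zp(z)/\epsilon_N$ and $f_N(\zeta)=q(\zeta/(N+1))$. The Bernstein–Walsh inequality [23] gives $|q|\le e^{(N+1)\mathcal G}$ on $\mathbb C$. By Lemma 2.8, the functions $f_N$ are locally uniformly bounded. Every subsequential limit $f$ is entire and satisfies

$$f(0)=0,\qquad|e^{\gamma_*\zeta/2}f(\zeta)|\le e^{\gamma_*|\operatorname{Re}\zeta|/2}.$$

Bernstein's inequality [24] states that an entire function of exponential type $a$, bounded by $1$ on a line, has derivative bounded by $a$ on that line. Hence $|f'(0)|\le\gamma_*/2$. Since $f_N'(0)=1/((N+1)\epsilon_N)$, Montel's theorem gives

$$\liminf_{N\to\infty}N\epsilon_N\ge2/\gamma_*=3\sqrt3/2. \tag{3.1}$$

Fix $N\ge2$. Choose a finite set $\Lambda\subset H$ on which every polynomial of degree at most $N+1$ attains at least $1-1/N$ times its maximum modulus on $H$. By the minimax theorem, there are probability weights $\nu_z$ on $\Lambda$ such that

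$$\sum_{z\in\Lambda}\nu_z|zp(z)|^2\ge(1-1/N)^2\epsilon_N^2$$

for every $p$ admissible in the definition of $\epsilon_N$.

Identify $\mathbb C^\Lambda$ with $\mathbb R^s$, where $s=2|\Lambda|$. Let $A$ multiply the coordinate indexed by $z$ by $z$. Then $A$ is normal and monotone, and $\|A\|\le1$. Put $\hat x=(\sqrt{\nu_z})_{z\in\Lambda}$ and $b=A\hat x$. Let $\mathcal K_i=\operatorname{span}\{b,\dots,A^{i-1}b\}$, with $\mathcal K_0=\{0\}$. Then $\|\hat x\|=1$ and

$$\|Ax-b\|\ge(1-1/N)\epsilon_N\qquad\text{for all }x\in\mathcal K_N. \tag{3.2}$$

We have $\dim\mathcal K_{N+1}=N+1$. Otherwise $\mathcal K_N$ would be an invariant subspace of the range of $A$, on which $A$ is invertible, contradicting (3.2). Choose orthonormal coordinates in which the first $i$ basis vectors span $\mathcal K_i$ for $i\le N+1$.

Let $n=s+N+1$ and $F(x)=U(AU^Tx-b)$, where the $n\times s$ matrix $U$ has orthonormal columns chosen during the run. Denote the queries by $x^{(0)},\dots,x^{(N-1)}$ and the output by $x^{(N)}$. When $x^{(i)}$ is announced, the first $i$ columns have been fixed. We require all later columns to be orthogonal to $x^{(i)}$, and we fix column $i+1$.

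Then $U^Tx^{(i)}\in\mathcal K_i$, and $F(x^{(i)})$ is determined by the first $i+1$ columns. The dimension leaves room to complete $U$ at the end, so all answers come from one map $F$. This map is monotone and $1$-Lipschitz, and it vanishes at the unit vector $U\hat x$. Since $U^Tx^{(N)}\in\mathcal K_N$, the claim follows from (3.1) and (3.2). $\square$

Fix $L$ and $R$. Let $e_N$ be the smallest worst-case residual of a deterministic method with $N$ evaluations. The worst case is taken over all dimensions and all maps satisfying Assumptions 1–3 with $\operatorname{dist}(x_0,S)\le R$. Let $e_N^\omega$ be the same quantity when Assumption 4 is added, with a fixed modulus $\omega$. Affine maps belong to both classes, so Theorem 2.10 and Proposition 3.1 give the following result.

**Corollary 3.2.** *For every modulus $\omega$,*

$$\lim_{N\to\infty}\frac{Ne_N^\omega}{LR}=\frac{3\sqrt3}2.$$

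*Without Assumption 4,*

$$\frac{3\sqrt3}2\le\liminf_{N\to\infty}\frac{Ne_N}{LR}\le\limsup_{N\to\infty}\frac{Ne_N}{LR}\le\varphi^{5/2}.$$

**Table 1.** Asymptotic constants in the bound $\Gamma LR/N$ for $\Omega=\mathbb R^n$.

| Method | Assumptions | Constant |
|---|---|---|
| DY-type method [3] | 1–3 | no rate given |
| Fast extragradient and its dual [8, 9] | 1–3 | $4$ |
| Algorithm 2.2, Rule I | 1–3 | any $\Gamma>\varphi^{5/2}\approx3.330$ |
| Algorithm 2.2, Rule II | 1–4 | any $\Gamma>3\sqrt3/2\approx2.598$ |
| Deterministic lower bound | affine maps | $3\sqrt3/2$ |

The thresholds $N_0$ have not been optimized and may be large. We report no numerical experiments and make no claim about performance for small $N$.

## 4. Application in compressive sensing

A smoothed basis pursuit model recovers a sparse signal from consistent measurements $Ax=h$ by solving

$$\min_x\ f(x)=\sum_{i=1}^n\sqrt{x_i^2+\delta^2}\qquad\text{subject to }Ax=h,$$

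where $\delta>0$. Its optimality system is

$$F(x,y)=\big(\nabla f(x)+A^Ty,\ h-Ax\big)=0.$$

This map is monotone and Lipschitz continuous with $L=1/\delta+\|A\|$. It has a zero, since $f$ is coercive and the constraints are affine and consistent. The third derivative of $t\mapsto\sqrt{t^2+\delta^2}$ is bounded by $3/\delta^2$, so Assumption 4 holds with $\omega(s)=3s/\delta^2$.

Theorem 2.10(c) therefore applies with $\Gamma=2.6$. For all sufficiently large $N$, the joint stationarity and measurement residual is at most $2.6\,LR/N$ after $N$ products with each of $A$ and $A^T$. Here $R$ bounds the initial distance to a primal-dual solution. Proposition 3.1 does not restrict methods that exploit the special structure of this model.

## 5. Conclusions

We have given a low-storage, derivative-free method for solvable monotone equations with a convex constraint and a known Lipschitz constant. It converges to the solution nearest to the starting point. For the penalized residual, which is $\|F\|$ in the unconstrained case, it lowers the asymptotic constant in the $LR/N$ bound from $4$ to any number above $\varphi^{5/2}$. With a uniformly continuous Jacobian it reaches any number above $3\sqrt3/2$, and no deterministic method has a dimension-free constant below that value. The exact constant for maps that are only Lipschitz continuous remains open.
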